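# SHAPE DERIVATIVES FOR MIXED BOUNDARY VALUE PROBLEMS ON CONTINUOUS GRAPHS, AND A SHARP CONDITION FOR THE MULTIPLIER FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking functional for the Poisson equation with mixed boundary conditions and an $L^2$ source is considered on domains cut out of a cube by a graph $\gamma$, in any dimension $d\ge2$. The cost is shown to be Hadamard differentiable in the uniform norm at every continuous $\gamma$, and continuously Fréchet differentiable in every Hölder space. Its gradient is a measure. This measure is the product of the primal and adjoint Lagrange multipliers of the embedding domain method whenever $\sum_m\|\nabla\gamma\|_{L^m}^{-1}=\infty$. No weaker bound on the growth of these norms suffices. In the plane the product formula holds for all data and all boundaries in $H^s$, $s>\frac12$, exactly when $s\ge\frac32$.

**AMS (MOS) subject classification:** 49Q10, 35J20, 35J25

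## 1. Introduction and motivation

This paper asks how regular a boundary must be if the cost of a shape optimization problem is to be differentiated, and the derivative expressed by Lagrange multipliers. With $Q=(0,1)^n$, $n\ge1$, the problem is

$$(\mathcal P)\quad\begin{cases}\min J(\gamma)=\int_{\mathcal C}|u-z|^2\,d\sigma\quad\text{subject to }\gamma\in\mathcal A,\\ \quad-\Delta u=f\quad\text{in }\Omega_\gamma=\{(x,y):\gamma(y)<x<1,\ y\in Q\},\\ \quad u=0\quad\text{for }x=\gamma(y)\text{ and for }x=1,\\ \quad\frac{\partial u}{\partial\mathbf n}=0\quad\text{on the rest of }\partial\Omega_\gamma .\end{cases}$$

Here $\mathcal A$ is a set of admissible graphs, and the observation surface $\mathcal C$ lies at a positive distance from all of them.

Kunisch and Peichl [11] treated the case $n=1$ by embedding $\Omega_\gamma$ in the unit square and imposing the Dirichlet condition on the graph as a constraint. Let $g_\gamma$ and $\mu_\gamma$ be the multipliers for the state and the adjoint state. Their main result [11, Theorem 5.1] is the formula

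$$DJ(\gamma)\eta=\int_Qg_\gamma\,\mu_\gamma\,\eta\,dy.\tag{1.1}$$

It assumes that $f\in L^\infty$, and that $\gamma,\eta\in H^{5/2+\varepsilon}$ are constant near both endpoints. They remark that $C^{1,1}$ graphs with straight ends and interior angles at most $\pi/2$ would also do. These hypotheses serve to put the state in $H^2$.

We prove the following for every $n\ge1$ and $f\in L^2$, with no condition at the junction of the Dirichlet and Neumann boundaries.

* $J$ is Lipschitz continuous and Hadamard differentiable in the uniform norm, at every continuous graph and in every continuous direction. It is of class $C^1$ in $C^{0,\alpha}$ for $0<\alpha\le1$, and in $H^s$ for $s>n/2$ (Theorem 5.1). It is not Fréchet differentiable in the uniform norm at any point where its gradient is nonzero (Proposition 6.1).
* The gradient is a measure. Its density is $g_\gamma\mu_\gamma$ at almost every point where $\gamma$ is differentiable. Formula (1.1) holds for all continuous $\eta$ if
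$$\sum_{m=1}^\infty\frac1{1+\|\nabla\gamma\|_{L^m(Q)}}=\infty\tag{C}$$
(Theorem 5.2). This includes Lipschitz graphs, graphs with exponentially integrable or BMO gradient, and graphs in $H^{1+n/2}$.
* Condition (C) is sharp. If $\theta_m>0$ is nondecreasing and $\sum1/\theta_m<\infty$, then (1.1) fails, with $f=1$ and $z=0$, for some $\gamma$ with $\|\nabla\gamma\|_{L^m}\le C\theta_m$. For $n=1$ the exact Sobolev threshold for (1.1) is $s=\frac32$ (Theorem 6.1 and Corollary 6.1).

Shape calculus on nonsmooth domains has advanced considerably since [11]. Derivatives along Lipschitz deformations can be written as volume integrals on very general sets [6], and they can be computed without differentiating the state [7]. Boundary formulas for torsion and capacity on Lipschitz domains go back to Elcrat and Miller [3]. Laurain [14] studies volume and boundary expressions on Lipschitz and polygonal domains.

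The closest earlier work is that of Lamboley and Pierre [13]. They show that the derivative of the Dirichlet energy at a Lipschitz domain is continuous in the uniform norm of the normal displacement; see also [12]. There the derivative is still taken along $C^1$ or Lipschitz deformations, which cannot turn a graph into one with a different order of cusp or of Hölder continuity. For convex bodies, perturbations of the support function are treated by Jerison [8]. Lipschitz dependence of Dirichlet eigenvalues on a continuous boundary is proved in [2]. To our knowledge, neither the differentiability at arbitrary continuous graphs in arbitrary continuous directions nor a sharp range for (1.1) beyond the Lipschitz class was known.

Several tools come from elsewhere. We use Rellich's identity as in Jerison and Kenig [9]. That it gives bounds independent of the slope is exploited by Agrawal and Alazard [1], who also use conformal maps for planar graphs. Lemma 2.1 follows the translation method of Savaré and Schimperna [15]. The main new step is Proposition 5.2. It uses the subharmonic functions of Stein and Weiss [16] to obtain a level set inequality of the type introduced by Gehring [5], in which the slope enters only linearly. Conditions like (C) are familiar from Carleman's criterion for the moment problem, from Yudovich's uniqueness theorem [17], and from mappings of finite distortion [10].

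The reason for a threshold can be seen informally for $n=1$. If the graph meets the Neumann side in a sufficiently thin cusp of the complement, the state behaves as it does at the tip of a crack. Moving the tip then changes the cost to first order, and no integral with respect to $dy$ records this. Section 6 makes this precise.

Section 2 fixes the setting. Section 3 constructs the multipliers for continuous graphs, and Section 4 treats continuous dependence and existence. The differentiability theorems are in Section 5 and the examples showing their sharpness in Section 6. Three technical proofs are deferred to the appendix.

## 2. Problem formulation

Let $d=n+1$ and $\hat\Omega=(0,1)\times Q$, and let $e_1$ be the unit vector in the $x$-direction. Fix $0<\nu<\bar\nu<1$ and put $\nu_1=(\nu+\bar\nu)/2$. We work on the open convex set

$$\mathcal U=\{\gamma\in C(\bar Q):0<\gamma<\nu\}.$$

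Let $\mathcal C\subset[\bar\nu,1]\times\bar Q$ be a compact smooth hypersurface, possibly with boundary, that meets $\hat\Omega$. The data are $f\in L^2(\hat\Omega)$ and $z\in L^2(\mathcal C)$. Unless stated otherwise, constants $C,c>0$ depend only on these objects and not on $\gamma$. Set

$$\hat V=\{v\in H^1(\hat\Omega):v=0\text{ for }x=1\},\qquad W_\gamma=\{v\in\hat V:v=0\text{ a.e. outside }\Omega_\gamma\},$$

with the norm $|v|_{\hat V}=\|\nabla v\|_{L^2}$. The trace $\hat V\to L^2(\mathcal C)$ is compact. The state $u_\gamma\in W_\gamma$ and the adjoint state $\lambda_\gamma\in W_\gamma$ are defined by

$$(\nabla u_\gamma,\nabla v)=(f,v),\qquad(\nabla\lambda_\gamma,\nabla v)=-2\int_{\mathcal C}(u_\gamma-z)v\,d\sigma\qquad\text{for all }v\in W_\gamma.\tag{2.1}$$

Both are bounded in $\hat V$ by $C$. For $n=1$ and Lipschitz $\gamma$ they are the functions of [11], extended by zero. We write $\tilde f=f1_{\Omega_\gamma}$.

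**Lemma 2.1.** *For all $\gamma,\tilde\gamma\in\mathcal U$,*
$$|u_\gamma-u_{\tilde\gamma}|_{\hat V}+|\lambda_\gamma-\lambda_{\tilde\gamma}|_{\hat V}\le C\|\gamma-\tilde\gamma\|_\infty^{1/2}.$$

The Neumann condition is removed by reflection. Functions of $y\in Q$ are extended to $\mathbb T=(\mathbb R/2\mathbb Z)^n$ so as to be even in each variable, and $u_\gamma,\lambda_\gamma,\tilde f$ are extended by zero to $x\le0$. Symmetrizing test functions shows that

$$-\Delta u_\gamma=f,\qquad\Delta\lambda_\gamma=0\qquad\text{in }\{\gamma<x<\bar\nu\}\subset\mathbb R\times\mathbb T,$$

in the weak sense and with zero Dirichlet data on the graph $\Gamma_\gamma$. An even measure $P$ on $\mathbb T$ acts on $C(\bar Q)$ by $\langle P,\eta\rangle=2^{-n}\int_{\mathbb T}\eta\,dP$. In particular $\langle w\,dy,\eta\rangle=\int_Qw\eta\,dy$.

We call $\gamma$ *smooth* if its extension is in $C^\infty(\mathbb T)$. Radial mollification on $\mathbb T$ approximates any $\gamma\in\mathcal U$ uniformly by smooth $\gamma_j\in\mathcal U$ with $\|\nabla\gamma_j\|_{L^m(Q)}\le\|\nabla\gamma\|_{L^m(Q)}$. These norms are taken to be infinite if $\gamma\notin W^{1,m}(Q)$. We put $K=\sqrt{1+|\nabla\gamma|^2}$.

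A *test function* is a Lipschitz function $\varphi$ on $\mathbb R\times\mathbb T$ that vanishes for $x\ge\nu_1$. We set $\varphi^\gamma(y)=\varphi(\gamma(y),y)$. Fix a smooth test function $\chi=\chi(x)$ with $0\le\chi\le1$ and $\chi=1$ for $x\le\nu$. With

$$S(u,v)=u_x\nabla v+v_x\nabla u-(\nabla u\cdot\nabla v)e_1$$

define the following integrals over $(0,\nu_1)\times\mathbb T$:

$$A_\gamma(\varphi)=\int(\nabla u_\gamma\cdot\nabla\varphi-\tilde f\varphi),\qquad A^*_\gamma(\varphi)=\int\nabla\lambda_\gamma\cdot\nabla\varphi,$$

$$B_\gamma(\varphi)=\int\big(f\varphi\,\partial_x\lambda_\gamma-S(u_\gamma,\lambda_\gamma)\cdot\nabla\varphi\big).$$

**Lemma 2.2.** *Let $\gamma\in\mathcal U$ be smooth, and let $g_\gamma(y)$, $\mu_\gamma(y)$ be the outer normal derivatives of $u_\gamma$, $\lambda_\gamma$ at $(\gamma(y),y)$. For every test function $\varphi$,*

$$A_\gamma(\varphi)=\int_{\mathbb T}\varphi^\gamma g_\gamma K\,dy,\quad A_\gamma^*(\varphi)=\int_{\mathbb T}\varphi^\gamma\mu_\gamma K\,dy,\quad B_\gamma(\varphi)=\int_{\mathbb T}\varphi^\gamma g_\gamma\mu_\gamma\,dy.$$

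*Moreover*
$$\|g_\gamma\|_{L^2(Q)}+\|\mu_\gamma\|_{L^2(Q)}+\|g_\gamma K\|_{L^1(Q)}+\|\mu_\gamma K\|_{L^1(Q)}\le C.$$

Both lemmas are proved in the appendix.

## 3. The embedding domain equations for continuous graphs

On a continuous graph the multipliers are measures.

**Proposition 3.1.** *For every $\gamma\in\mathcal U$ there are unique finite signed measures $G_\gamma,N_\gamma,M_\gamma$ on $\mathbb T$ such that*

$$A_\gamma(\varphi)=\int\varphi^\gamma dG_\gamma,\qquad A^*_\gamma(\varphi)=\int\varphi^\gamma dN_\gamma,\qquad B_\gamma(\varphi)=\int\varphi^\gamma dM_\gamma\tag{3.1}$$

*for all test functions $\varphi$. They are even and have total variation at most $C$. If $\gamma\in H^1(Q)$, then $G_\gamma=g_\gamma K\,dy$ and $N_\gamma=\mu_\gamma K\,dy$ with $g_\gamma,\mu_\gamma\in L^2(Q)$.*

*Proof.* Uniqueness follows by taking $\varphi=\chi\eta$ with Lipschitz $\eta(y)$.

Let $\gamma_j$ be the mollifications of $\gamma$, and write $g_j,\mu_j,K_j$ for the corresponding functions. By Lemma 2.2 the functions $g_jK_j$, $\mu_jK_j$ and $g_j\mu_j$ are bounded in $L^1$. Along a subsequence they converge weak-$*$ to even measures. We have $\varphi^{\gamma_j}\to\varphi^\gamma$ uniformly and $f1_{\Omega_{\gamma_j}}\to\tilde f$ in $L^2$. Lemma 2.1 therefore allows us to pass to the limit in the identities of Lemma 2.2.

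If $\gamma\in H^1(Q)$, then $K_j\to K$ in $L^2$, while subsequences of $g_j$ and $\mu_j$ converge weakly in $L^2$. This gives the last assertion. □

For arbitrary $\gamma\in\mathcal U$ we define, at almost every point where $\gamma$ is differentiable,

$$g_\gamma=\frac1K\frac{dG_\gamma}{dy},\qquad\mu_\gamma=\frac1K\frac{dN_\gamma}{dy}.\tag{3.2}$$

Here $d/dy$ denotes the density of the absolutely continuous part. This agrees with the previous uses of these symbols.

Suppose that $\gamma$ is Lipschitz. Splitting $v=\chi v+(1-\chi)v$ and using density, we obtain from (3.1)

$$(\nabla u_\gamma,\nabla v)-(\tilde f,v)=\int_Qg_\gamma v^\gamma K\,dy\qquad\text{for all }v\in\hat V,$$

and likewise for $\lambda_\gamma$. These are the systems (3.4) and (5.3) of [11]. Thus $g_\gamma$ and $\mu_\gamma$ are the multipliers used there.

## 4. Continuous dependence and existence

**Theorem 4.1.** *If $\gamma_j\to\gamma$ uniformly in $\mathcal U$, then $M_{\gamma_j}\to M_\gamma$ weak-$*$. For $0<\alpha\le1$ and $\gamma,\tilde\gamma\in\mathcal U$,*

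$$|\langle M_\gamma-M_{\tilde\gamma},\eta\rangle|\le C\|\gamma-\tilde\gamma\|_\infty^{\alpha/2}\,\|\eta\|_{C^{0,\alpha}}.\tag{4.1}$$

*Proof.* Let $\delta=\|\gamma-\tilde\gamma\|_\infty$. For Lipschitz $\eta$ we have $\langle M_\gamma,\eta\rangle=2^{-n}B_\gamma(\chi\eta)$, so Lemma 2.1 gives (4.1) for $\alpha=1$.

For general $\alpha$, mollify $\eta$ at scale $\varepsilon$ and use the bound on the total variations. The left side of (4.1) is then at most $C(\varepsilon^\alpha+\delta^{1/2}\varepsilon^{\alpha-1})\|\eta\|_{C^{0,\alpha}}$. Choose $\varepsilon=\delta^{1/2}$. Weak-$*$ convergence follows from (4.1) by density. □

By Lemma 2.1, $J$ is continuous on $\mathcal U$. Hence $(\mathcal P)$ has a solution whenever $\mathcal A\subset\mathcal U$ is nonempty and compact in $C(\bar Q)$.

## 5. Differentiability

We now state the two main results.

**Theorem 5.1.** *Let $f\in L^2(\hat\Omega)$.*

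(i) *$J$ is Lipschitz continuous on $\mathcal U$ in the uniform norm. If $\gamma_j\to\gamma\in\mathcal U$ and $\eta_j\to\eta$ in $C(\bar Q)$, and $0\ne t_j\to0$, then*
$$\frac{J(\gamma_j+t_j\eta_j)-J(\gamma_j)}{t_j}\to\langle M_\gamma,\eta\rangle=:DJ(\gamma)\eta .$$
*In particular $J$ is Hadamard differentiable at every $\gamma\in\mathcal U$.*

(ii) *If $0<\alpha\le1$, $\eta\in C^{0,\alpha}(\bar Q)$ and $\gamma,\gamma+\eta\in\mathcal U$, then*
$$|J(\gamma+\eta)-J(\gamma)-\langle M_\gamma,\eta\rangle|\le C\|\eta\|_\infty^{\alpha/2}\|\eta\|_{C^{0,\alpha}}.$$
*The functional $J$ is continuously Fréchet differentiable on $\mathcal U\cap C^{0,\alpha}(\bar Q)$, and on $\mathcal U\cap H^s(Q)$ for $s>n/2$, in the respective norms.*

**Theorem 5.2.** *Let $f\in L^2(\hat\Omega)$, and let $\gamma\in\mathcal U$ satisfy* (C). *Then $g_\gamma,\mu_\gamma\in L^2(Q)$ and*

$$DJ(\gamma)\eta=\int_Qg_\gamma\mu_\gamma\eta\,dy\qquad\text{for all }\eta\in C(\bar Q).$$

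Condition (C) holds if $\|\nabla\gamma\|_{L^m}=O(m\log m)$. If $\exp(c|\nabla\gamma|)$ is integrable for some $c>0$, then $\|\nabla\gamma\|_{L^m}=O(m)$. By the John–Nirenberg inequality this covers $\nabla\gamma\in\mathrm{BMO}$, and hence $\gamma\in H^{1+n/2}(Q)$. The theorem applies in particular to the piecewise linear boundaries used in the computations of [11].

Differentiating along segments gives an optimality condition.

**Corollary 5.1.** *Let $\mathcal A\subset\mathcal U$ be convex and let $\gamma^*$ solve $(\mathcal P)$. Then $\langle M_{\gamma^*},\gamma-\gamma^*\rangle\ge0$ for all $\gamma\in\mathcal A$. If $\gamma^*$ satisfies* (C), *this reads*
$$\int_Qg_{\gamma^*}\mu_{\gamma^*}(\gamma-\gamma^*)\,dy\ge0\qquad\text{for all }\gamma\in\mathcal A.$$

Theorem 5.2 rests on two propositions. The first identifies the density of the gradient and is proved in the appendix.

**Proposition 5.1.** *For every $\gamma\in\mathcal U$ we have $dM_\gamma/dy=g_\gamma\mu_\gamma$ at almost every point where $\gamma$ is differentiable.*

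The second excludes concentration. For smooth $\gamma\in\mathcal U$ let $b$ be the bounded harmonic function on $\{x>\gamma\}\subset\mathbb R\times\mathbb T$ with boundary values $\gamma$. Put

$$h=x-b,\qquad k(y)=|\nabla h(\gamma(y),y)|.$$

Then $h=0$ on $\Gamma_\gamma$, and the maximum principle gives $h>0$ and $x-\nu\le h\le x$ in $\{x>\gamma\}$. Fourier expansion in $y$ shows that $\nabla h\to e_1$ uniformly as $x\to\infty$. On $\Gamma_\gamma$ we have $\partial h/\partial\mathbf n=-k$ and $h_x=k/K$. The field $S(h,h)$ is divergence free, and comparing its fluxes through $\Gamma_\gamma$ and at infinity gives

$$\int_Qk^2\,dy=1.\tag{5.1}$$

**Proposition 5.2.** *There is a constant $C_d$, depending only on $d$, such that for every smooth $\gamma\in\mathcal U$*

$$\sum_{m\ge4d}\frac1{\|K\|_{L^m(Q)}}\int_{Q\cap\{k>3\cdot2^m\}}k^2\,dy\le C_d.\tag{5.2}$$

*Proof of Theorem 5.1.* We show that for $\gamma_0,\gamma_1\in\mathcal U$ and $\gamma_t=(1-t)\gamma_0+t\gamma_1$,

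$$J(\gamma_1)-J(\gamma_0)=\int_0^1\langle M_{\gamma_t},\gamma_1-\gamma_0\rangle\,dt.\tag{5.3}$$

First let $\gamma$ and $\eta$ be smooth and $f\in C_c^\infty(\hat\Omega)$. Put $\varphi=\chi\eta$ and $\Psi_t(X)=X+t\varphi(X)e_1$. For small $|t|$, $\Psi_t$ is a diffeomorphism of $\Omega_\gamma$ onto $\Omega_{\gamma+t\eta}$ and is the identity near $\mathcal C$. The function $u^t=u_{\gamma+t\eta}\circ\Psi_t\in W_\gamma$ solves

$$\int_{\Omega_\gamma}(1+t\varphi_x)\,D\Psi_t^{-\top}\nabla u^t\cdot D\Psi_t^{-\top}\nabla v=\int_{\Omega_\gamma}(1+t\varphi_x)(f\circ\Psi_t)\,v\qquad\text{for all }v\in W_\gamma.$$

The coefficients depend smoothly on $t$. Hence $u^t$ has a derivative $\dot u\in W_\gamma$ at $t=0$, and

$$(\nabla\dot u,\nabla v)=\int_{\Omega_\gamma}S(u_\gamma,v)\cdot\nabla\varphi+(f\varphi)_xv=\int_{\Omega_\gamma}S(u_\gamma,v)\cdot\nabla\varphi-f\varphi v_x .$$

Taking $v=\lambda_\gamma$ and using (2.1), we find

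$$\frac d{dt}J(\gamma+t\eta)\Big|_{t=0}=2\int_{\mathcal C}(u_\gamma-z)\dot u\,d\sigma=-(\nabla\lambda_\gamma,\nabla\dot u)=2^{-n}B_\gamma(\chi\eta)=\langle M_\gamma,\eta\rangle .$$

This gives (5.3) for smooth $\gamma_0,\gamma_1$ and $f\in C_c^\infty(\hat\Omega)$. Both $J(\gamma)$ and $B_\gamma(\varphi)$ depend continuously on $f\in L^2$, uniformly in $\gamma$, so (5.3) extends to $f\in L^2$.

Finally, approximate arbitrary $\gamma_0,\gamma_1\in\mathcal U$ uniformly by smooth graphs. The left side of (5.3) converges by Lemma 2.1. The right side converges by Theorem 4.1, the bound on the total variations, and dominated convergence.

Part (i) follows from (5.3), the same bound and weak-$*$ continuity. Part (ii) follows from (5.3), (4.1) and the embedding of $H^s(Q)$, $s>n/2$, into a Hölder space. □

*Proof of Theorem 5.2.* Since $\|\nabla\gamma\|_{L^m(Q)}$ is nondecreasing in $m$, condition (C) implies $\gamma\in W^{1,m}(Q)$ for every finite $m$. Hence $\gamma$ is differentiable almost everywhere [4, Chapter 6], and $g_\gamma,\mu_\gamma\in L^2$ by Proposition 3.1. In view of Proposition 5.1 it remains to show that $M_\gamma$ is absolutely continuous.

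Let $\gamma_j$ be the mollifications of $\gamma$, with corresponding $\lambda_j,h_j,k_j,g_j,\mu_j$. The $\lambda_j$ are harmonic and bounded in $H^1$ on $(\nu,\bar\nu)\times\mathbb T$. Therefore $|\lambda_j|\le C$ on $\{x=\nu_1\}$, where also $h_j\ge\nu_1-\nu$. The maximum principle gives $|\lambda_j|\le Ch_j$ in $\{\gamma_j<x<\nu_1\}$, and so $|\mu_j|\le Ck_j$. By Lemma 2.2, for measurable $E\subset Q$,

$$\int_E|g_j\mu_j|\,dy\le C\Big(\int_Ek_j^2\,dy\Big)^{1/2}.$$

The integrals in (5.2) decrease with $m$, and $\|K_j\|_{L^m}\le1+\|\nabla\gamma\|_{L^m}$. Hence, for every integer $L\ge4d$ and all $j$,

$$\int_Ek_j^2\,dy\le9\cdot4^L|E|+C_d\Big(\sum_{m=4d}^L\frac1{1+\|\nabla\gamma\|_{L^m}}\Big)^{-1}.$$

By (C) the last term tends to zero as $L\to\infty$. The functions $g_j\mu_j$ are thus uniformly integrable. By Theorem 4.1 they converge weak-$*$ to $M_\gamma$, which is therefore absolutely continuous. □

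*Proof of Proposition 5.2.* All constants in this proof depend only on $d$.

*Step 1: a subharmonic function.* Fix $t\ge2$, and put $\xi=\nabla h/t$ and $p=1-1/d$. The components of $\xi$ are harmonic. The matrix $D\xi$ is symmetric and trace free, so $|\nabla|\xi||^2\le\frac{d-1}d|D\xi|^2$. Where $\xi\ne0$ we obtain

$$\Delta|\xi|^p=p|\xi|^{p-2}\big(|D\xi|^2-(2-p)|\nabla|\xi||^2\big)\ge\frac p{d^2}|\xi|^{p-2}|D\xi|^2 .$$

Let $\beta$ be smooth and convex, with $\beta=0$ on $(-\infty,1]$ and $0<\beta'\le1$ on $(1,\infty)$. Then $\Delta\beta(|\xi|^p)\ge0$ everywhere, and $\Delta\beta(|\xi|^p)\ge c|D\xi|^2$ where $2\le|\xi|\le3$.

Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=0$ on $(-\infty,2]$ and $\zeta=1$ on $[3,\infty)$. The Hessian of the function $\xi\mapsto\xi_1\zeta(|\xi|)$ is bounded and supported in $2\le|\xi|\le3$. Since $\xi$ is harmonic,

$$\big|\Delta\big(\xi_1\zeta(|\xi|)\big)\big|\le C|D\xi|^2\,1_{\{2\le|\xi|\le3\}}.$$

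Consequently

$$\Theta=\Lambda\,\beta(|\xi|^p)-\xi_1\zeta(|\xi|)$$

is subharmonic for a sufficiently large constant $\Lambda=\Lambda(d)$. It is smooth up to $\Gamma_\gamma$. It vanishes for large $x$, because $|\xi|\to1/t<1$.

*Step 2: a level set inequality.* By Green's formula,

$$0\le\int_{\{x>\gamma\}}h\,\Delta\Theta=\int_{\mathbb T}\Theta^\gamma\,kK\,dy .$$

On $\Gamma_\gamma$ we have $|\xi|=k/t$ and $\xi_1=k/(tK)$. Moreover $\beta(r)\le r1_{\{r>1\}}$. With all integrals now taken in $Q$, it follows that

$$\int_{\{k>3t\}}k^2\,dy\le\Lambda t^2\int_{\{k>t\}}(k/t)^{2-1/d}K\,dy.\tag{5.4}$$

*Step 3: summation.* Let $q=2-\frac1{2d}$ and

$$b_m=2^{m(2-q)}\int_{\{k>2^m\}}k^q\,dy .$$

Summing a geometric series and using (5.1), we get $\sum_mb_m\le C\int_Qk^2\,dy=C$.

For $m\ge4d$ we have $(2-\frac1d)\frac m{m-1}\le q$. Take $t=2^m$ in (5.4) and apply Hölder's inequality with exponent $m$:

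$$\int_{\{k>3\cdot2^m\}}k^2\,dy\le\Lambda\|K\|_{L^m}\,t^2\,(t^{-2}b_m)^{1-1/m}=4\Lambda\|K\|_{L^m}\,b_m^{1-1/m}.$$

Distinguishing the cases $b_m\ge2^{-m}$ and $b_m<2^{-m}$ gives $b_m^{1-1/m}\le2b_m+2^{1-m}$. Divide by $\|K\|_{L^m}$ and sum over $m$. □

## 6. Examples and sharpness

We first show that condition (C) cannot be relaxed.

**Theorem 6.1.** *Let $f=1$ and $z=0$.*

(i) *Let $(\theta_m)$ be positive and nondecreasing with $\sum1/\theta_m<\infty$. There is a $\gamma\in\mathcal U$, depending only on $y_1$ and smooth for $0<y_1\le1$, such that*
$$\sup_m\frac{\|\nabla\gamma\|_{L^m(Q)}}{\theta_m}<\infty\qquad\text{and}\qquad M_\gamma(\{y_1=0\})<0.$$
*In particular* (1.1) *fails for some $\eta\in C^\infty(\bar Q)$.*

(ii) *For $n=1$ there is a $\gamma\in\mathcal U\cap\bigcap_{s<3/2}H^s(0,1)$ with $M_\gamma(\{0\})<0$.*

Together with Theorem 5.2 this settles the planar Sobolev scale.

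**Corollary 6.1.** *Let $n=1$ and $s>\frac12$. Formula* (1.1) *holds for all data, all $\gamma\in\mathcal U\cap H^s$ and all $\eta\in H^s$ if and only if $s\ge\frac32$.*

*Proof of Theorem 6.1.* We construct the graph in the plane $x+iy_1$ and extend it constantly in the other variables. Constants may depend on the sequence $(a_j)$ and the number $\varepsilon$ chosen below.

*Step 1: construction.* Let $P(w)=\coth(\pi w/2)$. For $\rho>0$,

$$\operatorname{Re}P(\rho+it)=\frac{\sinh\pi\rho}{\cosh\pi\rho-\cos\pi t}$$

is the Poisson kernel of period $2$, and its integral over $0<t<1$ is $1$. For $\rho\ge0$ and $0<t\le1$ we have $|P(\rho+it)|\le C/t$ and $|P'(\rho+it)|\le C/t^2$. For $0<t\le\rho\le1$ we have $\operatorname{Re}P(\rho+it)\ge c/\rho$.

Let $a_j>0$, $j\ge0$, be summable, and put $Z=1+\sum a_j$. For $0<\varepsilon\le\frac12$ and $\operatorname{Re}w>0$ define

$$F(w)=1-\varepsilon+\frac\varepsilon Z\Big(P(w)+\sum_{j\ge0}a_jP(w+2^{-j})\Big),\qquad\Phi(w)=\frac\nu2+\int_0^w\frac{d\omega}{F(\omega)} .$$

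Then $\operatorname{Re}F\ge\frac12$, so $|\Phi'|\le2$ and $\operatorname{Re}\Phi'>0$. Thus $\Phi$ is injective on the open half plane and extends to a Lipschitz map on its closure. The function $F$ has period $2i$, is real on the real axis, and tends to $1$ exponentially as $\operatorname{Re}w\to\infty$. Hence

$$\Phi(\bar w)=\overline{\Phi(w)},\qquad\Phi(w+2i)=\Phi(w)+2i,$$

and $\Phi(w)-w$ is bounded. Also, $F$ is holomorphic at $it$ for $0<t\le1$.

For $\rho\ge0$ let $Y_\rho(t)=\operatorname{Im}\Phi(\rho+it)$. Then $Y_\rho(0)=0$, $Y_\rho(1)=1$, and $0<Y_\rho'=\operatorname{Re}(1/F)\le2$ on $(0,1]$. Therefore

$$\gamma_\rho(Y_\rho(t))=\operatorname{Re}\Phi(\rho+it)$$

defines an even, $2$-periodic, continuous function $\gamma_\rho$. It is smooth for $\rho>0$, and $\gamma_\rho\to\gamma:=\gamma_0$ uniformly as $\rho\to0$. Moreover

$$\|\gamma-\nu/2\|_\infty\le\int_0^1|\operatorname{Im}(1/F(it))|\,dt,$$

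which tends to zero with $\varepsilon$ by dominated convergence. Fix $\varepsilon$ so that $\gamma\in\mathcal U$.

*Step 2: the singular part.* Let $u_*=\frac12(x-\nu)(1-x)$ and $\lambda_*$ be the state and the adjoint state of the constant graph $\nu$. By the strong maximum principle, $u_*\ge c$ and $-\lambda_*\ge c$ on $\{x=\nu_1\}$.

For small $\rho>0$, the weak maximum principle shows that $u_{\gamma_\rho}$ and $-\lambda_{\gamma_\rho}$ are nonnegative, and that they dominate $u_*$ and $-\lambda_*$ in $\{x>\nu\}$. They are superharmonic in $\{\gamma_\rho<x<\nu_1\}$. The function $h$ belonging to $\gamma_\rho$ is at most $1$ there, so both are bounded below by $ch$. Consequently

$$-g_{\gamma_\rho}\mu_{\gamma_\rho}\ge ck^2,$$

with $c$ independent of $\rho$.

Since $\Phi(w)-w$ is bounded, $\Phi$ maps $\{\operatorname{Re}w>\rho\}$ onto $\{x>\gamma_\rho\}$, and $h=\operatorname{Re}\Phi^{-1}-\rho$. With $y_1=Y_\rho(t)$ we get $k=|F(\rho+it)|$ and

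$$k^2\,dy_1=\operatorname{Re}F(\rho+it)\,dt\ge\frac\varepsilon Z\operatorname{Re}P(\rho+it)\,dt .$$

For continuous $\eta=\eta(y_1)\ge0$, Theorem 4.1 and $0\le Y_\rho(t)\le2t$ now give

$$-\langle M_\gamma,\eta\rangle\ge c\lim_{\rho\to0}\int_0^1\eta(Y_\rho(t))\operatorname{Re}P(\rho+it)\,dt=c\,\eta(0).$$

Shrinking the support of $\eta$ to $\{0\}$ yields $M_\gamma(\{y_1=0\})<0$.

*Step 3: the slope.* For $0<t\le1$ we have $\gamma'(Y_0(t))=\operatorname{Im}F(it)/\operatorname{Re}F(it)$. On $I_j=(2^{-j-1},2^{-j}]$,

$$|F(it)|\le C2^j,\qquad|F'(it)|\le C4^j,\qquad\operatorname{Re}F(it)\ge ca_j2^j .$$

Hence $|Y_0(I_j)|\le2^{-j}$, and

$$|\gamma'|\le C/a_j\ \text{ on }Y_0(I_j),\qquad\operatorname{Var}_{Y_0(I_j)}\gamma'\le C/a_j^2.\tag{6.1}$$

For (i) take $a_j=\sup_{m\ge1}2^{-j/(2m)}/\theta_m$. Grouping the indices $2^l\le m<2^{l+1}$ and using Cauchy's condensation test, we find

$$\sum_ja_j\le\sum_{l\ge0}\frac1{\theta_{2^l}}\sum_j2^{-j/2^{l+2}}\le C\sum_{l\ge0}\frac{2^l}{\theta_{2^l}}<\infty .$$

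Since $a_j^{-m}\le\theta_m^m2^{j/2}$, estimate (6.1) gives

$$\int_0^1|\gamma'|^m\,dy_1\le(C\theta_m)^m\sum_j2^{-j/2}.$$

As $\gamma$ is continuous at $0$, it belongs to $W^{1,m}$ and satisfies the required bound.

For (ii) take $a_j=(1+j)^{-2}$. From (6.1) and $Y_0(t)\le2t$ we obtain $|\gamma'(y)|\le C\log^2(4/y)$ and $\operatorname{Var}_{[\delta,1]}\gamma'\le C\log^5(4/\delta)$. Splitting the following integral at $y=\delta$ gives

$$\int_0^{1-\delta}|\gamma'(y+\delta)-\gamma'(y)|^2\,dy\le C\delta\log^7(4/\delta).$$

Thus the $H^r$ seminorm of $\gamma'$ is finite for every $r<\frac12$. □

The second example shows that Theorem 5.1(ii) does not extend to $\alpha=0$.

**Proposition 6.1.** *If $\gamma\in\mathcal U$ and $M_\gamma\ne0$, then $J$ is not Fréchet differentiable at $\gamma$ in the uniform norm.*

*Proof.* Choose a continuous $\eta$ with $0\le\eta\le1$ and $\langle M_\gamma,\eta\rangle\ne0$. Only countably many hyperplanes $\{y_1=\text{const}\}$ carry mass of $|M_\gamma|$. We can therefore find finite sets $Z_j\subset(0,1)$ that meet every subinterval of length $1/j$, and continuous functions $0\le\zeta_j(y_1)\le1$ equal to $1$ near $Z_j$, such that $\langle|M_\gamma|,\zeta_j\rangle\le1/j$.

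Fix a small $t>0$ and put $\gamma_j=\gamma+t\zeta_j\eta$. Then $W_{\gamma+t\eta}\subset W_{\gamma_j}$. On any box contained in $\{x<\gamma+t\eta\}$, the function $u_{\gamma_j}$ vanishes near the hyperplanes $y_1\in Z_j$. By Poincaré's inequality in $y_1$, its $L^2$ norm on the box is $O(1/j)$.

Every weak limit of $u_{\gamma_j}$ thus lies in $W_{\gamma+t\eta}$ and equals $u_{\gamma+t\eta}$. Compactness of the trace gives $J(\gamma_j)\to J(\gamma+t\eta)$.

A Fréchet derivative would equal $M_\gamma$ and would give

$$|J(\gamma_j)-J(\gamma)-t\langle M_\gamma,\zeta_j\eta\rangle|=o(t)\qquad\text{uniformly in }j.$$

Letting $j\to\infty$ we would obtain $J(\gamma+t\eta)-J(\gamma)=o(t)$. This contradicts Theorem 5.1(i). □

## 7. Appendix

*Proof of Lemma 2.1.* We may assume that $\delta=\|\gamma-\tilde\gamma\|_\infty$ is small. For $f_0\in L^2(\hat\Omega)$ and $\psi\in L^2(\mathcal C)$ with norms at most $C$, let

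$$I(v)=\tfrac12|v|_{\hat V}^2-(f_0,v)-\int_{\mathcal C}\psi v\,d\sigma .$$

Let $w$ and $\tilde w$ minimize $I$ over $W_\gamma$ and $W_{\tilde\gamma}$, and put $v(x,y)=w(x-\delta\chi(x),y)$. Then $v\in W_\gamma\cap W_{\tilde\gamma}$ and $v=w$ on $\mathcal C$. Moreover

$$|v|_{\hat V}^2\le(1+C\delta)|w|_{\hat V}^2,\qquad\|v-w\|_{L^2}\le C\delta|w|_{\hat V}.$$

Hence $I(\tilde w)\le I(v)\le I(w)+C\delta$. By symmetry $|I(w)-I(\tilde w)|\le C\delta$. The Euler equations now give

$$\tfrac12|v-w|_{\hat V}^2=I(v)-I(w)\le C\delta,\qquad\tfrac12|v-\tilde w|_{\hat V}^2=I(v)-I(\tilde w)\le C\delta .$$

Thus $|w-\tilde w|_{\hat V}\le C\delta^{1/2}$.

The choice $f_0=f$, $\psi=0$ proves the estimate for the states. For the adjoint states take $f_0=0$ and $\psi=-2(u_\gamma-z)$. Replacing $u_\gamma$ by $u_{\tilde\gamma}$ changes $\psi$ by at most $C\delta^{1/2}$ in $L^2(\mathcal C)$, and hence changes $\tilde w$ by at most $C\delta^{1/2}$ in $\hat V$. □

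*Proof of Lemma 2.2.* Since $\gamma$ is smooth on $\mathbb T$, both $u_\gamma$ and $\lambda_\gamma$ lie in $H^2(D)$, where $D=\{\gamma<x<\nu_1\}$. The formulas for $A_\gamma$ and $A^*_\gamma$ are Green's formula.

Let $v,w\in H^2(D)$ vanish on $\Gamma_\gamma$. Then $\operatorname{div}S(v,w)=v_x\Delta w+w_x\Delta v$. On $\Gamma_\gamma$ both gradients are parallel to $\mathbf n=(-1,\nabla\gamma)/K$, so

$$S(v,w)\cdot\mathbf n\,d\sigma=-\partial_{\mathbf n}v\,\partial_{\mathbf n}w\,dy .$$

The divergence theorem applied to $\varphi S(v,w)$ gives Rellich's identity

$$\int_{\mathbb T}\varphi^\gamma\,\partial_{\mathbf n}v\,\partial_{\mathbf n}w\,dy=-\int_D\varphi\,(v_x\Delta w+w_x\Delta v)-\int_DS(v,w)\cdot\nabla\varphi .$$

For $(v,w)=(u_\gamma,\lambda_\gamma)$ this is the formula for $B_\gamma$. Taking $\varphi=\chi$, and $v=w=u_\gamma$ or $v=w=\lambda_\gamma$, gives the $L^2$ bounds.

If $f\ge0$, then $u_\gamma\ge0$ and $g_\gamma\le0$, so $\int_{\mathbb T}|g_\gamma|K\,dy=-A_\gamma(\chi)\le C$. In general, split $f$ into its positive and negative parts. The bound for $\mu_\gamma K$ follows in the same way by splitting $u_\gamma-z$. □

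*Proof of Proposition 5.1.* We drop the index $\gamma$. Let $y_0\in Q$ be a point where $\gamma$ is differentiable and where, as $r\to0$,

$$\Big|P-\frac{dP}{dy}(y_0)\,dy\Big|\big(\{|y-y_0|<r\}\big)=o(r^n)\quad\text{for }P=G,N,M,$$

$$\int_{|y-y_0|<r}\int_0^1f^2\,dx\,dy=O(r^n).$$

By the differentiation theorem for measures [4, Chapter 1], the last two conditions hold almost everywhere. Constants may now depend on $\gamma$ and $y_0$. Put

$$X_0=(\gamma(y_0),y_0),\qquad e=\frac{(1,-\nabla\gamma(y_0))}{K(y_0)},\qquad\Pi=\{X\in\mathbb R^d:X\cdot e=0\},$$

and rescale:

$$u_r(X)=\frac{u(X_0+rX)}r,\qquad\lambda_r(X)=\frac{\lambda(X_0+rX)}r,\qquad f_r(X)=r\tilde f(X_0+rX).$$

The rescaled graphs converge locally uniformly to $\Pi$. For each ball $B_R$ centered at the origin, $\|f_r\|_{L^2(B_R)}^2=O(r)$. By (3.1), $-\Delta u_r=f_r+G_r$ on $B_R$ for small $r$, where

$$\int\varphi\,dG_r=r^{-n}\int\varphi\Big(\frac{\gamma(y)-\gamma(y_0)}r,\frac{y-y_0}r\Big)dG(y).$$

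The measures $G_r$ have locally bounded variation, uniformly in $r$. By (3.2) they converge weak-$*$ to $g(y_0)\,\sigma|_\Pi$.

*Step 1: an $L^1$ bound.* Let $E(r)$ be the distance in $L^1(B_1)$ from $u_r$ to the affine functions. On $B_1$ write $u_r=w+H$, where $w$ is the Newtonian potential of $(f_r+G_r)|_{B_1}$ and $H$ is harmonic. Then $\|w\|_{L^1(B_1)}\le C$, so $H$ is within $E(r)+C$ of an affine function in $L^1(B_1)$.

By Taylor's formula and the interior estimates for harmonic functions, $H$ differs from an affine function by at most $C_d\theta^2(E(r)+C)$ on $B_\theta$, for $\theta\le\frac12$. After rescaling,

$$E(\theta r)\le C_d\,\theta\,(E(r)+C)+C\theta^{-d-1}.$$

Fix $\theta$ with $C_d\theta\le\frac12$. Iteration shows that $E(r)$ stays bounded as $r\to0$.

For small $r$ the function $u_r$ vanishes on the ball of radius $\frac14$ about $-e/2$. The best affine approximations are therefore bounded as well. Thus $u_r$ is bounded in $L^1(B_1)$, and by scaling it is bounded in $L^1(B_R)$ for every $R$.

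*Step 2: compactness.* Let $\zeta\ge0$ be smooth with compact support. Test the rescaled state equation with $\zeta u_r(u_r^2+\varepsilon^2)^{-1/2}$, which vanishes outside the rescaled domain, and let $\varepsilon\to0$. This gives $-\Delta|u_r|\le|f_r|$.

Let $p_r\in H_0^1(B_{2R})$ solve $-\Delta p_r=|f_r|$. Then $p_r\to0$ in $L^2$. The function $|u_r|-p_r$ is subharmonic and bounded in $L^1(B_{2R})$, so it is bounded above on $B_R$. Hence $u_r$ is bounded in $L^2_{\rm loc}$. Testing with $\zeta^2u_r$ gives

$$\int|\nabla(\zeta u_r)|^2=\int|\nabla\zeta|^2u_r^2+\int\zeta^2f_ru_r,\tag{7.1}$$

so $u_r$ is bounded in $H^1_{\rm loc}$.

Any weak limit $u_0$ vanishes on $\{X\cdot e<0\}$ and satisfies $-\Delta u_0=g(y_0)\sigma|_\Pi$. The function $u_0+g(y_0)(X\cdot e)_+$ is then harmonic in $\mathbb R^d$ and zero on a half space. Therefore

$$u_0=-g(y_0)(X\cdot e)_+ .$$

This function satisfies (7.1) without the last term. Since $u_r\to u_0$ in $L^2_{\rm loc}$, the norms $\|\nabla(\zeta u_r)\|_{L^2}$ converge to $\|\nabla(\zeta u_0)\|_{L^2}$. Thus $u_r\to u_0$ strongly in $H^1_{\rm loc}$. The same argument with $f_r=0$ gives $\lambda_r\to\lambda_0=-\mu(y_0)(X\cdot e)_+$ in $H^1_{\rm loc}$.

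*Step 3: the density.* Let $\varphi\in C_c^\infty(\mathbb R^d)$. Insert $\varphi((\,\cdot-X_0)/r)$ in the third identity of (3.1) and divide by $r^n$. The integral against $M$ tends to

$$\frac{dM}{dy}(y_0)\,\frac1{K(y_0)}\int_\Pi\varphi\,d\sigma .$$

The other side equals $\int\big(f_r\varphi\,\partial_x\lambda_r-S(u_r,\lambda_r)\cdot\nabla\varphi\big)$. By Step 2 it tends to

$$-\int S(u_0,\lambda_0)\cdot\nabla\varphi=g(y_0)\mu(y_0)\,\frac1{K(y_0)}\int_\Pi\varphi\,d\sigma .$$

The last equality holds because $S(u_0,\lambda_0)$ vanishes on $\{X\cdot e<0\}$ and is constant on $\{X\cdot e>0\}$, with $S(u_0,\lambda_0)\cdot e=g(y_0)\mu(y_0)/K(y_0)$ there. Comparing the two limits proves the proposition. □
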